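# Exact Tensor Completion and Extrapolation with the t-SVD from Deterministic Sampling Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a typical low-tubal-rank tensor can be completed exactly from a sampling pattern that contains no randomness and may omit most frontal slices, or most fibers, altogether. The criterion is a spectral gap $\gamma$, however small, in the block-circulant lift of the pattern. For a $d_1\times d_2\times d_3$ tensor with uniformly random singular submodules and an arbitrary core, tensor nuclear norm minimization succeeds at sampling rate $p$ up to tubal rank $p\,\mathrm{poly}(\gamma)\min(d_1,d_2)/\mathrm{polylog}$. For a constant gap, this matches the degrees of freedom up to logarithms. In particular, for prime $d_3$, any prescribed constant fraction of each tube suffices at nearly linear tubal rank. For extrapolation from a fraction $p$ of consecutive frontal slices, we show that the threshold is $p^2\min(d_1,d_2)$, up to a squared logarithm. Finally, we complete a stream exactly through one mask that never changes, and determine its multi-rank from the missing data.

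## I. Introduction

Entries of multiway data are rarely lost independently. A failed sensor is absent from every time sample, a discarded spectral band removes a frontal slice, and in forecasting all slices after some index are missing. Guarantees for completion under the tensor singular value decomposition (t-SVD) mostly assume random sampling and say little about these situations.

Gilman, Tarzanagh and Balzano [1] introduced TOUCAN, which learns a free submodule from a stream of incomplete lateral slices. Their convergence theorem is local and requires fresh random tubes at every step. Under tube sampling, the problem separates into one matrix problem per frequency. They also observe that a free submodule is closed under circular shifts, and they ask how to determine the tubal rank online from missing data.

We use this shift invariance in place of random sampling. Seeing a submodule through one mask is as informative as seeing it through any shift of that mask. The relevant object is therefore the graph formed by all shifts of the pattern, which can be well connected even when most fibers or slices are never observed. Write $d=\min(d_1,d_2)$ and let $r$ be the tubal rank. Our results are as follows.

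1. A spectral gap in this graph gives exact recovery at a sample size nearly linear in $r$ (Theorem IV.1).
2. For prime $d_3$ and fixed $p>0$, every pattern that keeps a fraction $p$ of each tube, and at least two of its entries, works up to $r\approx d/\mathrm{polylog}$ (Corollary V.1). For example, 99% of the frontal slices may be absent.
3. The convex program extrapolates an initial run of frontal slices to about $\sqrt{d/r}$ times its length, and no further (Theorem IV.2).
4. One fixed mask with $O(d_1+rd_3\,\mathrm{polylog})$ entries determines an entire stream (Corollaries IV.4 and V.2).

### A. Organization of this paper

- Section II fixes notation and defines the lift of a pattern.
- Section III reviews related work.
- Section IV gives the model, the algorithm and the guarantees.
- Section V applies them to structured patterns.
- Section VI discusses limitations. The longer proofs are in the appendices.

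## II. Preliminaries

### A. Notation

Put $n=d_3$, $N_1=d_1n$, $N_2=d_2n$ and $m=rn$. The third tensor index lies in $\mathbb Z_n$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The entrywise product is $\circ$, and $J$ is an all-ones matrix. The letters $C,c$ denote positive absolute constants.

### B. t-SVD tensors

We identify $\mathcal X\in\mathbb R^{a\times b\times n}$ with its block-circulant matrix
$$X\big((i,j),(t,j')\big)=\mathcal X(i,t,j-j').$$
These matrices form a Euclidean space $\mathbb B(a,b)$ under the Frobenius inner product, and the t-product [2] becomes the matrix product. The matrix $X$ is unitarily equivalent to the direct sum of its Fourier faces
$$\bar X_k=\sum_j e^{-2\pi\mathrm ijk/n}\mathcal X(:,:,j),\qquad k\in\mathbb Z_n.$$
Their ranks form the *multi-rank*, whose maximum is the *tubal rank*. Up to normalization, the tensor nuclear norm is $\|X\|_*$.

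The t-Stiefel manifold is $\{U\in\mathbb B(d_1,r):U^TU=I\}$. Its *uniform* law is that of $G(G^TG)^{-1/2}$, where the tensor of $G$ has i.i.d. centered Gaussian entries. This law is invariant under $U\mapsto UO$ for orthogonal $O\in\mathbb B(r,r)$.

### C. Sampling patterns

The *lift* of $\Omega\subset[d_1]\times[d_2]\times\mathbb Z_n$ is the bipartite graph joining $e=(i,j)$ to $f=(t,j')$ whenever $(i,t,j-j')\in\Omega$.

**Definition II.1.** Let $p,\gamma\in(0,1]$. The pattern $\Omega$ is *$(p,\gamma)$-connected* if some $R\in\mathbb B(d_1,d_2)$ supported on the lift has entries in $[0,1/p]$, has every row and column average equal to one, and satisfies
$$\|R-J\|\le(1-\gamma)\sqrt{N_1N_2}.$$

Equivalently, the last inequality says that $\bar R_0/n-J$ and all $\bar R_k/n$ with $k\ne0$ have norm at most $(1-\gamma)\sqrt{d_1d_2}$. If every horizontal and lateral slice is sampled at rate $p$, the natural choice is $R=1/p$ on the lift. Adding observations preserves the property.

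## III. Related Work

### A. t-SVD

Exact recovery under random sampling is proved in [3], [4], and under random cross-concentrated sampling in [5]. The closest deterministic result that we know is [6]. It applies to every $\mu$-incoherent tensor, but requires the missing fraction of each horizontal and lateral slice to be below $1/(2\mu r(r_s+1))$, where $r_s$ is the sum of the multi-rank. At full multi-rank, this is less than one frontal slice. We allow any fixed missing fraction below one, for typical tensors.

### B. Matrices and other decompositions

Bhojanapalli and Jain [7] complete strongly incoherent matrices from nearly Ramanujan graphs of degree of order $r^2$. Lee et al. [8] treat more general graphs, and Harris et al. [9] derive tensor error bounds from spectral gaps. Fiber sampling for the CP decomposition is studied in [10]. The idea that group invariance permits learning from a single incomplete measurement operator appears in [11].

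### C. Techniques

Our model is the t-product version of the random orthogonal model of Candès and Recht [12]. We use their least-squares dual certificate and the stability argument of [13]. Studying a certificate through an auxiliary iteration is familiar from [14], [15], where the randomness of the pattern is essential. The view of a certificate as a bounded trigonometric polynomial, used in our lower bound, comes from super-resolution [16].

Here the pattern is deterministic. Moreover, $U$ has $n$ times fewer degrees of freedom than entries, so a theorem for uniformly random matrices would not apply to the lift. We show instead that the iterates are Lipschitz functions of Gaussian variables, and control them by the Maurey–Pisier inequality [17].

## IV. Proposed Method

### A. Model

**A1.** $X=U\,\Xi\,V^T$, where $U\in\mathbb B(d_1,r)$ and $V\in\mathbb B(d_2,r)$ are uniform on their t-Stiefel manifolds, $\Xi\in\mathbb B(r,r)$, and $U$ is independent of $(\Xi,V)$.

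**A2.** The pattern is deterministic, or independent of $(U,\Xi,V)$.

The core $\Xi$ may be singular or arbitrarily ill conditioned. Assumption A1 covers the Gaussian stream of [1] with a uniform planted submodule, by taking the polar decomposition of the weights. Some assumption beyond incoherence is needed: a tensor supported on one frontal slice can be perfectly incoherent, yet it is invisible when that slice is missing.

### B. Objective function

Let $P_\Omega$ keep the entries on the lift. Given data $X^{\rm obs}$ with $\|P_\Omega(X^{\rm obs}-X)\|_F\le\tau$, we use the convex program of [3], with a noise tolerance:
$$\min_{\hat X\in\mathbb B(d_1,d_2)}\|\hat X\|_*\quad\text{subject to}\quad\|P_\Omega(\hat X-X^{\rm obs})\|_F\le\tau. \tag{1}$$
It needs neither the rank nor the weights $R$. We take $\tau=0$ unless stated otherwise.

### C. Algorithm

For a stream with masks $\Omega_t\subset[d_1]\times\mathbb Z_n$, we solve (1) only once.

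**Algorithm 1.**

1. Store the observed entries of the first $T_0$ lateral slices and solve (1) for them.
2. Compute an orthonormal basis for the range of each Fourier face of the solution. This gives a submodule and its multi-rank.
3. Complete each later slice by least squares in that submodule, using the conjugate gradient step of [1].

### D. Recovery guarantees

Fix $\delta\in(0,1/2)$ and let $L=\log(d_1d_2d_3/\delta)$.

**Theorem IV.1.** *Suppose A1 and A2 hold, $\Omega$ is $(p,\gamma)$-connected, and*
$$r\le c\,\frac{p\,\gamma^{10}d}{L^8}. \tag{2}$$
*With probability at least $1-\delta$, $X$ is the unique solution of (1) for $\tau=0$. On the same event, for every $\tau\ge0$, every solution satisfies*
$$\|\hat X-X\|_F\le C\tau\sqrt{dn/(p\gamma^3)}.$$

**Remark.** For a pattern of rate $p$, condition (2) reads $|\Omega|\ge C\gamma^{-10}L^8\,r\,d_3\max(d_1,d_2)$. The model has $rd_3(d_1+d_2-r)$ degrees of freedom.

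For consecutive slices we can locate the threshold. For an arc $I\subset\mathbb Z_n$, let $P_I$ be the projection onto the coordinates $(i,j)$ with $j\in I$. Define
$$\operatorname{disc}(U)=\max_{I}\big\|U^TP_IU-\tfrac{|I|}{n}I_m\big\|.$$

**Theorem IV.2.** *Let $\Omega$ consist of the frontal slices $0,\dots,q-1$, where $2\le q\le n$. Put $p=q/n$.*

1. *If $U,V$ are any t-Stiefel points with $\operatorname{disc}(U),\operatorname{disc}(V)\le p/50$, then for every core $\Xi$, the tensor $U\Xi V^T$ is the unique solution of (1).*
2. *Under A1, this condition holds with probability at least $1-\delta$ when $r\le c\,p^2d/L^2$.*
3. *Under A1 with $\Xi$ invertible, if $1200\,p^2d\le r<d$, then $X$ solves (1) with probability at most $\exp(-r\lfloor(n-1)/4\rfloor)$.*

**Remark.** Counting parameters suggests a threshold of order $pd$, so (1) loses a further factor $p$ when it extrapolates. For prime $n$, this pattern has gap at least $p^2/8$ by Corollary V.1. Hence the exponent of $\gamma$ in (2) cannot be lowered below $1/2$.

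Connectivity and approximate balance, the two qualitative parts of Definition II.1, are both necessary for (1).

**Proposition IV.3.**

1. *If the lift is disconnected, then no tensor whose entries are all nonzero is the unique solution of (1).*
2. *Suppose A1 and A2 hold with $\Xi$ invertible. If a set $I$ of left vertices has neighborhood $I^+$ with $|I|/N_1>|I^+|/N_2+CL\sqrt{r/d}$, then $X$ fails to solve (1) with probability at least $1-\delta$.*

**Corollary IV.4.** *Let the vectorized slices be $x_t=U\Xi s_t$ for $t\le T$, where $U$ is uniform, $\Xi$ is fixed, and the $s_t\sim\mathcal N(0,I_m)$ are independent of each other and of $U$. Suppose the masks are deterministic, and the first $T_0$ form a $(p,\gamma)$-connected pattern satisfying (2) with $d_2=T_0$. Suppose each later mask satisfies*
$$|\Omega_t|\ge C\,rd_3\log^2(d_1d_3T/\delta).$$
*With probability at least $1-2\delta$, Algorithm 1 returns the submodule $\operatorname{range}(U\Xi)$, its multi-rank and all $T$ slices exactly. Every normal matrix in Step 3 has condition number at most $3$.*

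### E. Memory and computational analysis

For masks of rate $p$ and constant gap, take $T_0$ of order $rL^8/p$. The buffer then holds $O(rd_1d_3L^8)$ numbers, within logarithms of the size of the basis. Step 1 is a single semidefinite program on a $d_1\times T_0\times d_3$ array. Afterwards the memory is $O(rd_1d_3)$, as for TOUCAN, and each slice needs $O(\log(1/\epsilon))$ conjugate gradient iterations for accuracy $\epsilon$.

## V. Structured Sampling Patterns

For $Q\subset\mathbb Z_n$, write $c_k(Q)=|Q|^{-1}\sum_{j\in Q}e^{-2\pi\mathrm ijk/n}$.

### A. Arbitrary erasures within tubes

**Corollary V.1.** *Let $n$ be prime, and let $\Omega$ contain at least $q\ge2$ entries of every tube. Then $\Omega$ is $(p,p^2/8)$-connected with $p=q/n$. Thus Theorem IV.1 applies when $r\le c\,p^{21}d/L^8$.*

*Proof.* Choose $q$ observed positions $Q_{it}$ in each tube and give them weight $1/p$. Then $\bar R_0/n=J$, and $\bar R_k/n$ has entries $c_k(Q_{it})$. Let $|\cdot|_n$ denote distance to $n\mathbb Z$. For $k\ne0$ and $|Q|=q$,
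$$1-|c_k(Q)|^2=\frac2{q^2}\sum_{j,j'\in Q}\sin^2\frac{\pi k(j-j')}n\ge\frac8{q^2n^2}\sum_{j,j'\in Q}|k(j-j')|_n^2.$$
For fixed $j$, the residues $k(j-j')$ are distinct. Their contribution is therefore at least $\sum_{l=1}^{q-1}(l/2)^2\ge q^3/32$. Hence $|c_k(Q)|^2\le1-p^2/4$. Bounding the spectral norm by the Frobenius norm finishes the proof. ∎

Primality matters. For even $n$, the pattern of all even frontal slices has a disconnected lift.

### B. A mask that never changes

**Corollary V.2.** *Let $n$ be arbitrary. Suppose row $i$ of every lateral slice is observed on the same set $Q_i$ of size $q\ge2$. The pattern is $(q/n,\gamma)$-connected whenever*
$$\gamma=1-\max_{k\ne0}\Big(\frac1{d_1}\sum_i|c_k(Q_i)|^2\Big)^{1/2}>0.$$
*Moreover, $\gamma\ge1/4$ for all but a fraction $ne^{-d_1/128}$ of such masks.*

*Proof.* With uniform weights, $\bar R_k/n$ has $d_2$ identical columns $(c_k(Q_i))_i$, which gives the formula. For a uniform $q$-subset and $k\ne0$, we have $\mathbb E|c_k(Q)|^2=(n-q)/(q(n-1))\le1/2$. Apply Hoeffding's inequality with deviation $1/16$ and a union bound over $k$. ∎

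Combined with Corollary IV.4, this shows that $O(d_1+rd_3\,\mathrm{polylog})$ fixed sensors determine the readings of all $d_1d_3$ sensors. At full multi-rank, any method needs at least $\max(d_1,rd_3)$ of them, since each row must be seen and each slice has $rd_3$ free weights. For a stream of vectors, by contrast, an unobserved coordinate cannot be recovered.

## VI. Discussion & Future Work

The circulant structure of the t-SVD permits exact completion from patterns that omit whole fibers and slices, and the spectrum of the lift certifies this before any data are collected.

The exponents in (2) have not been optimized, and the noise bound is of the worst-case type in [13]. Theorem IV.1 holds for each pattern with high probability, so it does not cover a pattern chosen after inspecting the data. Our guarantees concern (1) and Algorithm 1. Whether the geodesic iteration of TOUCAN converges under the same patterns is not settled here.

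## References

[1] K. Gilman, D. A. Tarzanagh, L. Balzano, "Grassmannian optimization for online tensor completion and tracking with the t-SVD," arXiv:2001.11419.

[2] M. Kilmer, C. Martin, "Factorization strategies for third-order tensors," *Linear Algebra Appl.*, 2011.

[3] Z. Zhang, S. Aeron, "Exact tensor completion using t-SVD," arXiv:1502.04689.

[4] C. Lu, J. Feng, Z. Lin, S. Yan, "Exact low tubal rank tensor recovery from Gaussian measurements," arXiv:1806.02511.

[5] B. Su, J. You, H. Cai, L. Huang, "Guaranteed sampling flexibility for low-tubal-rank tensor completion," arXiv:2406.11092.

[6] H. Shu et al., "Guaranteed multidimensional time series prediction via deterministic tensor completion theory," arXiv:2501.15388.

[7] S. Bhojanapalli, P. Jain, "Universal matrix completion," arXiv:1402.2324.

[8] H. Lee, R. Mazumder, Q. Song, J. Honorio, "Matrix completion from general deterministic sampling patterns," arXiv:2306.02283.

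[9] K. D. Harris, O. López, A. Read, Y. Zhu, "Spectral gap-based deterministic tensor completion," arXiv:2306.06262.

[10] M. Sørensen, L. De Lathauwer, "Fiber sampling approach to canonical polyadic decomposition and application to tensor completion," *SIAM J. Matrix Anal. Appl.*, 2019.

[11] J. Tachella, D. Chen, M. Davies, "Sensing theorems for unsupervised learning in linear inverse problems," *JMLR*, 2023.

[12] E. Candès, B. Recht, "Exact matrix completion via convex optimization," *Found. Comput. Math.*, 2009.

[13] E. Candès, Y. Plan, "Matrix completion with noise," *Proc. IEEE*, 2010.

[14] D. Gross, "Recovering low-rank matrices from few coefficients in any basis," *IEEE Trans. Inf. Theory*, 2011.

[15] L. Ding, Y. Chen, "Leave-one-out approach for matrix completion: primal and dual analysis," *IEEE Trans. Inf. Theory*, 2020.

[16] E. Candès, C. Fernandez-Granda, "Towards a mathematical theory of super-resolution," *Comm. Pure Appl. Math.*, 2014.

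[17] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," Lecture Notes in Math. 1206, 1986.

[18] J. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

## Appendix A. Supporting Lemmas of Theorem IV.1

In the appendices we enlarge $L$ by a sufficiently large absolute factor, which changes only the constants in the statements. All matrix dimensions below are then at most $e^L$.

For a random variable $Y\ge0$, write $Y\lesssim y$ if $\|Y\|_{L^{kL}}\le C_ky$ for every integer $k\ge1$, with $C_k$ depending only on $k$. Such bounds multiply by Hölder's inequality and survive a maximum over $e^L$ variables. By Markov's inequality they give $\mathbb P(Y>Cy)\le e^{-L}$.

We use three standard facts. Here $\nu$ is a seminorm and $\ell\ge1$.

- **(G1)** [17, Thm. 2.2] If $\xi,\xi'$ are i.i.d. centered Gaussian vectors and $h$ is locally Lipschitz with polynomial growth, then $\|\nu(h(\xi)-\mathbb Eh)\|_{L^\ell}\le\frac\pi2\|\nu(Dh(\xi)[\xi'])\|_{L^\ell}$.
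- **(G2)** If centered Gaussian vectors satisfy $\operatorname{Cov}\xi_1\preceq\operatorname{Cov}\xi_2$, then $\|\nu(\xi_1)\|_{L^\ell}\le\|\nu(\xi_2)\|_{L^\ell}$. This follows from Jensen's inequality.
- **(G3)** [18, Thm. 1.5] A centered jointly Gaussian $a\times b$ matrix $Y$ satisfies $\mathbb P(\|Y\|\ge t)\le(a+b)e^{-t^2/2v^2}$, where $v^2=\max(\|\mathbb EYY^T\|,\|\mathbb EY^TY\|)$. Hence $\|Y\|\lesssim\sqrt L\,v$.

Let $G\in\mathbb B(d_1,r)$ and $H\in\mathbb B(d_2,r)$ be independent, with i.i.d. tensor entries $\mathcal N(0,1/N_1)$ and $\mathcal N(0,1/N_2)$. Their covariances in these Euclidean spaces are $I/d_1$ and $I/d_2$. We write $G',H',H''$ for independent copies.

For $\Phi\in\mathbb B(d_1,r)$, let $\phi_e$ be its row $e$, and let $\Phi_i$ be the $n\times m$ block of rows $(i,\cdot)$. Direct calculation gives
$$\mathbb E\,g_e^Tg_e=I/N_1,\qquad\mathbb E\,GG^T=(r/d_1)I. \tag{3}$$
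For $A\in\mathbb B(d_2,r)$, the $n$ columns of $A\Phi_i^T$ are shifts of one another. Thus $n\|A\phi_e^T\|^2\le\|A\|_F^2\|\Phi_i\|^2$ for $e=(i,j)$. For fixed $\Phi$, it follows that
$$\operatorname{Cov}(H'\phi_e^T)\preceq\|\Phi_i\|^2I/N_2. \tag{4}$$

A *left map with constant $\Lambda$* is a $\Lambda$-Lipschitz function $\Phi(G,H)\in\mathbb B(d_1,r)$ that is odd in $G$ and even in $H$. *Right maps* are defined symmetrically. Every statement in this appendix also holds with the two sides exchanged.

**Lemma A.1.** *If $\Phi$ is a left map with constant $\Lambda$, and $(\nu,H)$ is independent of $(G,G')$, then $\|\nu(\Phi)\|_{L^\ell}\le\frac\pi2\Lambda\|\nu(G')\|_{L^\ell}$.*

*Proof.* Given $(\nu,H)$, the mean of $\Phi$ is zero. Given also $G$, the derivative $D_G\Phi[G']$ is Gaussian with covariance at most $\Lambda^2\operatorname{Cov}G'$. Apply (G1) and (G2). ∎

For a deterministic matrix $F$ with $N_1$ rows, let $Z_F(\Phi)$ have rows $F(e,:)\otimes\phi_e$. Equivalently, it is the concatenation of the matrices $\operatorname{diag}(F(:,s))\Phi$. Say that $F$ has *type $(\alpha,\kappa)$* if $\|F\|^2\le\alpha^2N_1$ and $\max_e\|F(e,:)\|^2\le\kappa$. By (3),
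$$\mathbb E\,Z_F(G)^TZ_F(G)\preceq\alpha^2I,\qquad\mathbb E\,Z_F(G)Z_F(G)^T\preceq(\kappa r/d_1)I. \tag{5}$$
Lemma A.1 and (G3), with (3) and (5), now give
$$\|\Phi_i\|\lesssim\Lambda\sqrt{Lr/d_1},\qquad\|Z_F(\Phi)\|\lesssim\Lambda\sqrt L\big(\alpha+\sqrt{\kappa r/d_1}\big). \tag{6}$$

The next lemma gives concentration of Gram matrices without any independence between rows.

**Lemma A.2.** *Let $\Phi,\Psi$ be left maps with constant $\Lambda$, and let $F$ have type $(1,\kappa)$ with $\kappa r\le d$. Then $M=Z_F(\Phi)^TZ_F(\Psi)$ satisfies*
$$\|M-\mathbb EM\|\lesssim\Lambda^2L\sqrt{\kappa r/d}.$$

*Proof.* Apply (G1) jointly in $(G,H)$. The derivative has two terms of the same form. Given $(G,H)$, the derivative of $\Psi$ has covariance at most $\Lambda^2(d_1/d)\operatorname{Cov}G'$. By (G2), it suffices to bound $\Lambda\sqrt{d_1/d}\,\|Y\|$, where $Z=Z_F(\Phi)$ and $Y=Z^TZ_F(G')$.

Condition on $Z$, and let $Z_i$ denote its row blocks. The blocks $G'_i$ are independent and centered, so (5) gives
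$$\|\mathbb EYY^T\|\le(\kappa r/d_1)\|Z\|^2,\qquad\|\mathbb EY^TY\|\le\max_i\|Z_i\|^2.$$
Since $Z_iZ_i^T=(F_iF_i^T)\circ(\Phi_i\Phi_i^T)$, the Schur product theorem gives $\|Z_i\|^2\le\kappa\|\Phi_i\|^2$. By (G3) and (6), $\|Y\|\lesssim\Lambda L\sqrt{\kappa r/d_1}$. ∎

**A Lipschitz version of the singular vectors.** In Appendices A and B, let $U$ be obtained from $G$ by replacing each singular value $s$ by $\min(2s,1)$. Define $V$ from $H$ in the same way. Then $U$ is the Euclidean projection of $2G$ onto the spectral unit ball. It is block-circulant, and it is a left map with constant $2$.

Suppose $L^2r\le cd_1$. Lemma A.2 with $\Phi=\Psi=G$ and $F=\mathbf 1$ shows that $\sigma_{\min}(G)\ge1/2$ except with probability $e^{-L}$. (For maps of $G$ alone we may take $d=d_1$.) On this event, $U$ is the uniform point $G(G^TG)^{-1/2}$. The law of $U$ is invariant under permutations of its row blocks and under the cyclic shift of its rows. All rows therefore have the same law, and
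$$(1-e^{-L})I\preceq N_1\,\mathbb E\,u_e^Tu_e\preceq I. \tag{7}$$
Let $D$ be a fixed diagonal matrix with $0\preceq D\preceq\kappa I$ and $\operatorname{tr}D\le N_1$, where $\kappa\ge1$ and $L^2\kappa r\le cd_1$. Lemma A.2 and (7) give
$$\big\|U^TDU-(\operatorname{tr}D/N_1)I\big\|\lesssim L\sqrt{\kappa r/d_1}. \tag{8}$$

From now on, put $\varepsilon=\sqrt{r/(pd)}$ and assume $L\varepsilon\le c$.

**Lemma A.3.** *Let $\varepsilon\le\theta\le1$. Suppose the fixed matrix $K$ satisfies $\|K\|\le\theta\sqrt{N_1N_2}$ and $|K_{ef}|\le2/(p\theta)$, and each of its rows and columns has mean square at most $1/p$. For every left map $\Phi$ with constant $\Lambda$,*
$$\|K\circ(\Phi V^T)\|\lesssim\Lambda L\theta,\qquad\sup_{A\in\mathbb B(d_2,r),\ \|A\|_F=1}\|(K\circ(UA^T))V\|_F\lesssim L\theta.$$

*Proof.* By Lemma A.1, replace $\Phi$ and $U$ by $G'$, and condition on $H$. The matrix $F=K^T/\sqrt{N_1}$ has type $(\theta,1/p)$, so (6) gives $\|Z_F(V)\|\lesssim\sqrt L\,\theta$.

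For $Y=K\circ(G'V^T)$, equation (3) gives $\mathbb EY^TY=Z_F(V)Z_F(V)^T$. Column $f$ of $Y$ is $\operatorname{diag}(K(:,f))G'v_f^T$. Summing over columns and using (4) and (6),
$$\|\mathbb EYY^T\|\le\frac{N_2}{pN_1}\max_t\|V_t\|^2\lesssim L\varepsilon^2.$$
The first claim follows from (G3).

For the second claim, apply (G3) to the Gaussian operator $A\mapsto(K\circ(G'A^T))V$. For $\|A\|_F=1$,
$$\mathbb E\|(K\circ(G'A^T))V\|_F^2=\|Z_F(V)^TA\|_F^2\le\|Z_F(V)\|^2.$$
At a matrix $B$ with $\|B\|_F=1$, the adjoint has expected squared norm at most
$$\mathbb E\|G'^T(K\circ(BV^T))\|_F^2\le\frac r{d_1}\max_e\|\operatorname{diag}(K(e,:))V\|^2.$$
Each vector $K(e,:)^T$ has type $(p^{-1/2},4/(p\theta)^2)$. By (6) and $\varepsilon\le\theta$, the right side is $\lesssim L\varepsilon^2$. ∎

Let $R$ be as in Definition II.1. Write $R_e=\operatorname{diag}(R(e,:))$ and $R^f=\operatorname{diag}(R(:,f))$.

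**Lemma A.4.** *Let $A$ be a right map with constant $\Lambda\ge2$, and put $M=A^TR_eV$. For every fixed unit vector $z$,*
$$\|u_e(M-\mathbb EM)z\|_{L^2}\le C\Lambda^2L\varepsilon/\sqrt{N_1}.$$

*Proof.* The variable is odd in $G$, so it has mean zero. By (G1), it suffices to bound its derivative in the direction $(G',H')$. Writing dots for derivatives, this is
$$\dot u_e(M-\mathbb EM)z+u_e\dot A^TR_eVz+u_eA^TR_e\dot Vz.$$
Given $(G,H)$, the covariances of $\dot U,\dot A,\dot V$ are at most $4\operatorname{Cov}G'$, $\Lambda^2(d_2/d)\operatorname{Cov}H'$ and $4\operatorname{Cov}H'$, respectively. Let $e=(i,j)$.

By (3) and Lemma A.2, the first term has $L^2$ norm at most $C\Lambda^2L\varepsilon/\sqrt{N_1}$.

By (7), $\mathbb E\|R_eVz\|^2\le1/p$. By (4), (6) and the independence of $U$ and $V$, the second term has mean square at most
$$\Lambda^2\,\frac{d_2}d\,\frac{\mathbb E\|U_i\|^2}{pN_2}\le\frac{C\Lambda^2L\varepsilon^2}{N_1}.$$

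In the third term, replace $\dot V$ by $2H'$ using (G2). Then apply Lemma A.1 to $A$, with a seminorm depending on $(G,H')$. The mean square is at most
$$C\Lambda^2\,\mathbb E(u_eH''^TR_eH'z)^2\le C\Lambda^2\frac{\mathbb E\|U_i\|^2}{pN_2}\le\frac{C\Lambda^2L\varepsilon^2}{N_1}.\qquad∎$$

## Appendix B. Proof of Theorem IV.1

By the t-SVD, $\Xi=O\Sigma$ with $O$ orthogonal and $\Sigma\succeq0$, both block-circulant. Under A1, $UO$ is uniform and independent of $V$. It therefore suffices to treat $X=U\Sigma V^T$ simultaneously for all such $\Sigma$.

Set
$$\rho=\gamma/100,\qquad s_0=\lceil8L/\gamma\rceil,\qquad\Lambda=5s_0,\qquad\theta=c_1\gamma^2/L^2.$$
Condition (2) says that $\varepsilon\le\sqrt c\,\gamma^5/L^4$. It also implies $1/p,1/\gamma\le d$. Choose first $c_1$ and then $c$ small enough that, for the absolute constants $C$ arising below,
$$\varepsilon\le\theta,\qquad C\Lambda L\theta\le\rho,\qquad C\Lambda^2L\varepsilon/\sqrt\theta\le\rho^2/2,\qquad C\Lambda^3L\varepsilon\le\rho/2. \tag{9}$$

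**(i) Splitting the pattern.** Take an SVD $R-J=\sqrt{N_1N_2}\sum_s\lambda_sx_sy_s^T$. Let $F_1,F_2$ have the columns $\sqrt{N_1\lambda_s}\,x_s$ and $\sqrt{N_2\lambda_s}\,y_s$ for which $\lambda_s>\theta$. Write
$$R=J+F_1F_2^T+K.$$
Every row and column of $R-J$ has mean square at most $1/p$. In particular, $N_1\sum_s\lambda_s^2x_s(e)^2\le1/p$, and likewise for the $y_s$. Hence $F_1$ and $F_2$ have type $(\sqrt{1-\gamma},1/(p\theta))$, and $K$ satisfies the hypotheses of Lemma A.3. We will use the identity
$$(F_1F_2^T)\circ(\Phi\Psi^T)=Z_{F_1}(\Phi)Z_{F_2}(\Psi)^T. \tag{10}$$

Let $\mathcal E_0$ be the event that all of the following hold:

- $\sigma_{\min}(G),\sigma_{\min}(H)\ge1/2$;
- $\|U^TR^fU-I\|,\ \|V^TR_eV-I\|\le\rho$ for all $e,f$;
- $\|Z_{F_1}(U)\|^2,\ \|Z_{F_2}(V)\|^2\le1-\gamma+\rho$;
- $\|K\circ(UV^T)\|\le\rho$, and $\|(K\circ(UA^T))V\|_F\le\rho\|A\|_F$ for all $A\in\mathbb B(d_2,r)$.

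By (7)–(9) and Lemmas A.2 and A.3, $\mathbb P(\mathcal E_0^c)\le(N_1+N_2+6)e^{-L}$.

**(ii) Conditioning on the tangent space.** For block-circulant $A,B$, define $\mathcal J(A,B)=UA^T+BV^T$. Its adjoint is $\mathcal J^*W=(W^TU,WV)$. Let $\mathbb T$ be its range, and let $\mathcal R$ denote entrywise multiplication by $R$.

Work on $\mathcal E_0$. Write $Z\in\mathbb T$ as $\mathcal J(A,B)$ with $U^TB=0$, so that $\|Z\|_F^2=\|A\|_F^2+\|B\|_F^2$. Then
$$\begin{aligned}\langle Z,(R-J)\circ Z\rangle={}&\sum_fa_f(U^TR^fU-I)a_f^T+\sum_eb_e(V^TR_eV-I)b_e^T\\&+2\langle(F_1F_2^T+K)\circ(UA^T),BV^T\rangle.\end{aligned}$$
With $D_{l,s}=\operatorname{diag}(F_l(:,s))$, the contribution of $F_1F_2^T$ to the last inner product is
$$\sum_s\operatorname{tr}\big[(B^TD_{1,s}U)(A^TD_{2,s}V)\big].$$
By Cauchy–Schwarz, its modulus is at most
$$\|Z_{F_1}(U)^TB\|_F\,\|Z_{F_2}(V)^TA\|_F\le(1-\gamma+\rho)\|A\|_F\|B\|_F.$$
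Thus $|\langle Z,(R-J)\circ Z\rangle|\le(1-\gamma+3\rho)\|Z\|_F^2$, and
$$\tfrac\gamma2\|Z\|_F^2\le\langle Z,\mathcal RZ\rangle\le2\|Z\|_F^2\qquad(Z\in\mathbb T). \tag{11}$$
The nonzero eigenvalues of $\mathcal J\mathcal J^*$ are $1$ and $2$. Therefore $0\preceq\mathcal J^*\mathcal R\mathcal J\preceq4I$, and this operator is at least $\gamma/2$ on the range of $\mathcal J^*$.

**(iii) An auxiliary iteration.** Starting from $w_0=(A_0,B_0)=0$, define
$$W_s=(R-J)\circ(UV^T)+\mathcal R\mathcal Jw_s,\qquad w_{s+1}=w_s-\tfrac14\mathcal J^*W_s.$$
By induction, $B_s$ has the parities of a left map and $A_s$ those of a right map. For $s\ge1$, let $\mathcal E_s$ be the part of $\mathcal E_{s-1}$ on which, for all $e,f$,
$$\begin{gathered}\|(R^f)^{1/2}B_s\|,\quad\|Z_{F_1}(B_s)\|,\quad\|K\circ(B_sV^T)\|\ \le\rho,\\\|R_e^{1/2}A_s\|,\quad\|Z_{F_2}(A_s)\|,\quad\|K\circ(UA_s^T)\|\ \le\rho.\end{gathered} \tag{12}$$
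These events are invariant under sign changes of $G$ and $H$. Since the $R^f$ and the $R_e$ average to the identity, (12) also gives $\|A_s\|,\|B_s\|\le\rho$. Expanding $W_s$ with (10), we obtain
$$\|W_s\|\le1-\gamma+8\rho\le1\qquad\text{on }\mathcal E_s. \tag{13}$$

**(iv) The next iterate is Lipschitz on $\mathcal E_s$.** Take two points of $\mathcal E_s$ at distance $\Delta$, and mark quantities at the second by tildes. Put $D=\|U-\tilde U\|_F+\|V-\tilde V\|_F\le2\sqrt2\,\Delta$. For $l\le s$,
$$\begin{aligned}w_{l+1}-\tilde w_{l+1}={}&(I-\tfrac14\mathcal J^*\mathcal R\mathcal J)(w_l-\tilde w_l)\\&-\tfrac14\big[\mathcal J^*\mathcal RE_1-\mathcal J^*E_0+(\mathcal J-\tilde{\mathcal J})^*\tilde W_l\big],\end{aligned}$$
where
$$E_0=UV^T-\tilde U\tilde V^T,\qquad E_1=(U-\tilde U)(V+\tilde A_l)^T+(\tilde U+\tilde B_l)(V-\tilde V)^T.$$
Summing over rows shows that $\|\mathcal R^{1/2}(\Phi\Psi^T)\|_F\le\|\Phi\|_F\max_e\|R_e^{1/2}\Psi\|$, and there is a symmetric bound for columns. Hence $\|\mathcal R^{1/2}E_1\|_F\le2D$, by (12) and the definition of $\mathcal E_0$. Also $\|E_0\|_F\le D$.

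By Step (ii) and (13), the bracket has norm at most $(4+\sqrt2+1)D\le20\Delta$. The operator in the first line has norm at most one. Thus $w_{s+1}$ is $5(s+1)$-Lipschitz on $\mathcal E_s$.

For $s<s_0$, extend $w_{s+1}$ from $\mathcal E_s$ to the whole space with the same constant, by Kirszbraun's theorem. Average the extension over the four sign changes, with the appropriate parities. This gives a left map $\hat B_{s+1}$ and a right map $\hat A_{s+1}$, both with constant $\Lambda$, that agree with the iterates on $\mathcal E_s$. Set $\hat A_0=\hat B_0=0$.

**(v) Every row stays small.** Let $\sigma_s$ be the least number such that, for all $e,f$ and all fixed unit vectors $z$,
$$\|\hat b_{s,e}z\|_{L^2}\le\sigma_s/\sqrt{N_1},\qquad\|\hat a_{s,f}z\|_{L^2}\le\sigma_s/\sqrt{N_2}.$$
We prove by induction on $s\le s_0$ that
$$\sigma_s\le Cs\Lambda^2L\varepsilon,\qquad\mathbb P(\mathcal E_s^c)\le(s+1)(N_1+N_2+6)e^{-L}. \tag{14}$$
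By our enlargement of $L$, the probability bound is at most $e^{-L/2}\le\min(\delta,\varepsilon^4)$. The case $s=0$ is Step (i).

Assume (14) at $s<s_0$, and put $M=\hat A_s^TR_eV$. On $\mathcal E_s$, row $e$ of the iteration reads
$$\begin{aligned}\hat b_{s+1,e}={}&\tfrac34\hat b_{s,e}-\tfrac14u_e\,\mathbb EM\\&-\tfrac14u_e(M-\mathbb EM)-\tfrac14(u_e+\hat b_{s,e})(V^TR_eV-I).\end{aligned}$$
We apply each term to $z$ and bound its $L^2$ norm over the whole probability space. For unit vectors $y,z$, equation (7) and the row averages of $R$ give
$$|y^T(\mathbb EM)z|\le\sum_fR_{ef}\,\|\hat a_{s,f}y\|_{L^2}\|v_fz\|_{L^2}\le\sigma_s.$$
So the first two terms together contribute at most $\sigma_s/\sqrt{N_1}$. The coefficient here is exactly one, which lets the errors add rather than multiply.

The third term is bounded by Lemma A.4. In the fourth, $(V^TR_eV-I)z$ depends only on $H$, so Lemma A.1 and (8) bound it by $C\Lambda L\varepsilon/\sqrt{N_1}$. Off the event, Hölder's inequality and Lemma A.1 give
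$$\|\mathbf 1_{\mathcal E_s^c}\,\hat b_{s+1,e}z\|_{L^2}\le C\Lambda\,\mathbb P(\mathcal E_s^c)^{1/4}/\sqrt{N_1}\le C\Lambda\varepsilon/\sqrt{N_1}.$$
The same argument applies to $\hat A_{s+1}$. Hence $\sigma_{s+1}\le\sigma_s+C\Lambda^2L\varepsilon$, and (9) gives $\sigma_{s+1}\le\rho/2$.

For any $F$ of type $(1,1/(p\theta))$, we have $\mathbb E\,Z_F(\hat B_{s+1})^TZ_F(\hat B_{s+1})\preceq\sigma_{s+1}^2I$. Lemma A.2 and (9) then give $\|Z_F(\hat B_{s+1})\|\le\rho$, except with probability $e^{-L}$. Apply this to $F_1$ and to the entrywise square root of each column of $R$. Lemma A.3 controls $K\circ(\hat B_{s+1}V^T)$, and the bounds for $\hat A_{s+1}$ are symmetric.

Thus (12) holds for the extensions, except with probability $(N_1+N_2+4)e^{-L}$. They equal the iterates on $\mathcal E_s$, so (14) holds at $s+1$.

**(vi) The certificate.** Work on $\mathcal E_{s_0}$, which has probability at least $1-\delta$. Since
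$$\mathcal J^*W_{s+1}=(I-\tfrac14\mathcal J^*\mathcal R\mathcal J)\mathcal J^*W_s,$$
Step (ii) and (13) give
$$\|P_{\mathbb T}W_{s_0}\|_F\le(1-\gamma/8)^{s_0}\sqrt{2m}\le e^{-L}\sqrt{2m}.$$
By (11), there is $Z\in\mathbb T$ with $P_{\mathbb T}\mathcal RZ=P_{\mathbb T}W_{s_0}$ and $\|\mathcal RZ\|_F\le2e^{-L}\sqrt{2m}/(p\gamma)\le\rho$.

Put $W=W_{s_0}-\mathcal RZ$ and $Y=UV^T+W$. Then $W\in\mathbb T^\perp$ and $\|W\|\le1-\gamma/2$. Moreover, $Y=\mathcal R(UV^T+\mathcal Jw_{s_0}-Z)$ is supported on the lift, and $\|Y\|_F\le\sqrt{dn}$ because $\|Y\|=1$.

**(vii) Recovery.** Let $X+E$ solve (1), and split $E=E_{\mathbb T}+E_\perp$. Choose $W_E\in\mathbb T^\perp$ with $\|W_E\|\le1$ and $\langle W_E,E\rangle=\|E_\perp\|_*$. Then
$$\|X\|_*\ge\|X+E\|_*\ge\langle UV^T+W_E,X+E\rangle\ge\|X\|_*+\langle Y,E\rangle+\tfrac\gamma2\|E_\perp\|_*.$$
Since $\|P_\Omega E\|_F\le2\tau$, we get $\|E_\perp\|_F\le4\tau\sqrt{dn}/\gamma$. Finally, (11) gives
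$$\sqrt{\gamma/2}\,\|E_{\mathbb T}\|_F\le\|\mathcal R^{1/2}E_{\mathbb T}\|_F\le p^{-1/2}(2\tau+\|E_\perp\|_F).$$
This proves the error bound, and uniqueness when $\tau=0$. ∎

## Appendix C. Proof of Theorem IV.2

As before, write $X=U\Sigma V^T$ with $\Sigma\succeq0$. Absorbing the orthogonal factor of $\Xi$ into $U$ does not change $\operatorname{disc}(U)$.

**Part 1.** Let $h=\lfloor(q+4)/6\rfloor$ and $\beta=h/n\ge p/7$. Partition $\mathbb Z_n$ into $\lfloor n/h\rfloor\ge2$ consecutive arcs $I_b$ of lengths between $h$ and $2h-1$, indexed cyclically. Let $\tilde P_b$ be the projection onto $I_b$ in $\mathbb R^{N_2}$. Let $P_b$ be the projection onto $I_b+2h-2$ in $\mathbb R^{N_1}$.

In the blocks $P_bX\tilde P_b$ and $P_{b+1}X\tilde P_b$, the difference of the cyclic indices lies in $[0,6h-5]\subset[0,q-1]$. These blocks are therefore fully observed.

Define
$$\Gamma_b=U^TP_bU,\qquad\tilde\Gamma_b=V^T\tilde P_bV,\qquad M_b=\tfrac\beta2I+\sum_{a<b}(\tilde\Gamma_a-\Gamma_a).$$
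The definition of $M_b$ is consistent around the cycle, because $\sum_b\Gamma_b=\sum_b\tilde\Gamma_b=I$. Both discrepancies are less than $\beta/6$. Hence $\Gamma_b,\tilde\Gamma_b\succ\frac{5\beta}6I$, and the sum in $M_b$ has norm less than $\beta/3$. It follows that $0\prec M_b\prec\Gamma_b$.

Set
$$\Pi_b=P_bU\Gamma_b^{-1}M_b\Gamma_b^{-1}U^TP_b,\qquad Q_b=P_b-\Pi_b+\Pi_{b+1}.$$
Then $\Pi_b\succeq0$, $\|\Pi_b\|<1$ and $U^T\Pi_bU=M_b$. Consequently $Q_b\succeq0$, $\sum_bQ_b=I$ and $U^TQ_bU=\tilde\Gamma_b$. The matrix
$$Y=\sum_bQ_bU\tilde\Gamma_b^{-1}V^T\tilde P_b$$
is supported on the lift and satisfies $YV=U$.

For any vector $y$, put $z_b=\tilde\Gamma_b^{-1}V^T\tilde P_by$ and $x=Yy=\sum_bQ_bUz_b$. Expanding the squares gives
$$\|y\|^2-\|x\|^2=\sum_b\|\tilde P_b(y-Vz_b)\|^2+\sum_b\|Q_b^{1/2}(x-Uz_b)\|^2.$$
Thus $\|Y\|\le1$.

If $\|x\|=\|y\|$, every term vanishes. The second sum gives $P_bx=P_bUz_b$ and $\Pi_{b+1}(x-Uz_b)=0$ for all $b$. Together these imply $M_{b+1}(z_{b+1}-z_b)=0$. So all $z_b$ equal one vector $z$, with $y=Vz$ and $x=Uz$.

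For a solution $\hat X$ of (1),
$$\|\hat X\|_*\le\|X\|_*=\langle Y,X\rangle=\langle Y,\hat X\rangle\le\|\hat X\|_*.$$
Each singular pair $(x,y)$ of $\hat X$ with positive singular value therefore satisfies $Yy=x$. Hence $\hat X=U\hat\Sigma V^T$ for some $\hat\Sigma$. Agreement on one observed block gives $\Gamma_b(\hat\Sigma-\Sigma)\tilde\Gamma_b=0$, so $\hat X=X$.

**Part 2.** Apply (8) with $\kappa=1$ to the at most $n^2$ arcs, on both sides.

**Part 3.** Suppose $\Sigma$ is invertible and $X$ solves (1). By convex optimality, some subgradient $Y\in\mathbb B(d_1,d_2)$ of the nuclear norm at $X$ is supported on the lift. It satisfies
$$\|Y\|\le1,\qquad YV=U,\qquad Y^TU=V. \tag{15}$$
Its Fourier faces are the values at $\varphi=2\pi k/n$ of
$$Y(\varphi)=\sum_{j=0}^{q-1}\mathcal Y(:,:,j)e^{-\mathrm ij\varphi}.$$
Let $y_0=\max_\varphi\|Y(\varphi)\|$. Bernstein's inequality for trigonometric polynomials gives $\|dY/d\varphi\|\le qy_0$. Comparing with the nearest grid point yields $y_0\le1+\pi py_0$. The hypothesis forces $p^2<1/1200$, so $y_0\le2$ and $\|\bar Y_{k+1}-\bar Y_k\|\le4\pi p$. By (15), for every $k$,
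$$\|\bar U_k^*\bar U_{k+1}-\bar V_k^*\bar V_{k+1}\|=\|\bar U_k^*(\bar Y_{k+1}-\bar Y_k)\bar V_{k+1}\|\le4\pi p. \tag{16}$$

By symmetry, assume $d=d_1$, and condition on $V$. The faces $\bar U_k$ with $1\le k<n/2$ are independent and uniform on the complex Stiefel manifold. For two consecutive such faces, the first column of $\bar U_k^*\bar U_{k+1}$ is distributed as $r$ coordinates of a uniform unit vector in $\mathbb C^d$. Its density on the unit ball of $\mathbb C^r$ is
$$\frac{(d-1)!}{\pi^r(d-r-1)!}\,(1-\|\xi\|^2)^{d-r-1}.$$
It therefore lies in any given ball of radius $4\pi p$ with probability at most
$$\binom{d-1}r(4\pi p)^{2r}\le\Big(\frac{16\pi^2e\,p^2d}{r}\Big)^r\le e^{-r}.$$
There are $\lfloor(n-1)/4\rfloor$ disjoint pairs of such faces, and (16) must hold for all of them. ∎

## Appendix D. Proofs of Proposition IV.3 and Corollary IV.4

*Proof of Proposition IV.3.* For Part 1, let $\Pi_{ef}=1$ if $e$ and $f$ lie in the same component of the lift, and $0$ otherwise. Shifts are automorphisms of the lift, so $\Pi$ is block-circulant. The matrix $\Pi\circ X$ is feasible and differs from $X$. It is the average of $D_1XD_2$ over diagonal sign matrices that assign one independent sign to each component. Hence $\|\Pi\circ X\|_*\le\|X\|_*$.

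For Part 2, let $P$ and $\tilde P$ be the projections onto $I$ and $I^+$. If $X$ solves (1), then (15) gives $PU=PY\tilde PV$, and so $U^TPU\preceq V^T\tilde PV$. By (8) with $\kappa=1$, this fails with probability at least $1-\delta$. ∎

*Proof of Corollary IV.4.* The first $T_0$ slices satisfy A1, so Theorem IV.1 recovers them with probability at least $1-\delta$. Since $T_0\ge r$, their lifted weight matrix has full row rank almost surely. The recovered range is therefore $\operatorname{range}(U\Xi)$, and Step 2 finds it together with its multi-rank.

For each later mask, apply (8) to $D=(N_1/|\Omega_t|)\operatorname{diag}(\mathbf 1_{\Omega_t})$, taking $L$ to be a large multiple of $\log(d_1d_3T/\delta)$. Here $\kappa r/d_1=rd_3/|\Omega_t|$. A union bound gives $\frac12I\preceq U^TDU\preceq\frac32I$ for all these masks, with probability at least $1-\delta$. The same bounds hold on every subspace of $\operatorname{range}(U)$. Each least-squares problem thus has the true slice as its unique solution, and its normal matrix has condition number at most $3$. ∎
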